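# On the Convergence of Clustering by Block Norms: the Case without an Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Luxburg, Bousquet and Belkin proposed to call a partition good if the off-diagonal blocks of the normalized similarity operator have small norm. Eigenvectors can miss such a partition as soon as this norm exceeds the spectral gap inside the clusters. We show that no spectral gap is needed to find it. In the supremum norm, we approximate the best partition in polynomial time within a factor $O(\log(e/l))$, where $l$ is a lower bound on the degree function. On random samples from an arbitrary measurable space, the algorithm recovers indivisible clusters and their number exactly. It tolerates a coupling of order $1/\log(1/l)$ in examples where the second eigenfunction fails at order $l^2$. For the $L_2$ norm we prove a weaker counterpart with quasi-polynomial running time. In both norms, losing a power of the logarithm is unavoidable unless NP has quasi-polynomial algorithms.

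## 1 Introduction

A similarity function defines a random walk on the data space. A partition into two sets splits the transition operator $R$ of this walk into four blocks $R_{ij}$. Von Luxburg et al. (2004) proved that normalized spectral clustering converges, and used these blocks to explain why the limit is desirable: the aim of clustering is to make $\|R_{12}\|$ and $\|R_{21}\|$ small while the diagonal blocks stay large. They left the study of this criterion for future work. It raises two questions:

- If a partition with small off-diagonal blocks exists, can it be found?
- If such a partition is found on a sample, does the data space have one too?

The usual answer to the first question is perturbation theory. The guarantees of Ng et al. (2001), Peng et al. (2015), Schiebinger et al. (2015) and Boedihardjo et al. (2020) compare the coupling between clusters to the spectral gap or conductance inside them. For long clusters and narrow kernels this gap is tiny, and eigenvectors do fail (cf. Guattery and Miller, 1998). But a long cluster is perfectly acceptable to the norm criterion, since every cut through it is strong *somewhere*.

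We replace the gap by a logarithm. Our main result, Theorem 3, computes one partition that refines *all* partitions of coupling $\varepsilon$ and is itself weakly coupled. It yields a logarithmic approximation algorithm, and exact recovery of clusters that the criterion cannot divide further. Theorem 7 answers the second question for all partitions of the sample at once. Together they give a convergence theorem without any assumption on eigenvalues (Theorem 8). Section 6 treats the $L_2$ norm, and Section 7 proves lower bounds.

In the supremum norm, the criterion is the near-decomposability of Simon and Ando (1961). The closest algorithmic work concerns min-max cuts, where one minimizes the largest cut weight at a vertex. Charikar et al. (2017) gave an $O(\sqrt n)$-approximation, see also Kalhan et al. (2019). Their method can separate prescribed terminals. Ours cannot, but without terminals it improves the factor to $O(\log n)$.

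The effect of sampling is well understood for cut values (Barak et al., 2011; Bender and Krauthgamer, 2026; Bei and Wu, 2026) and for the spectrum of the whole matrix (Swartworth and Woodruff, 2024). We need operator norms of data-dependent blocks instead.

## 2 Background and notations

Let $(\mathcal X,\mathcal B,P)$ be a probability space and $k:\mathcal X\times\mathcal X\to[0,1]$ symmetric and measurable, with degree function $d(x):=\int k(x,y)\,dP(y)\ge l>0$. Define
$$R(x,A):=\frac1{d(x)}\int_A k(x,y)\,dP(y),\qquad h(x,y):=\frac{k(x,y)}{\sqrt{d(x)d(y)}},$$
and let $T$ be the integral operator with kernel $h$ on $L_2(P)$. For an iid sample $X_1,\dots,X_n$ with $n\ge3$, the same definitions with the empirical distribution $P_n$ give $d_n$, $R_n$ and $T_n'$. Repeated sample points are treated as different vertices.

For an operator $M$ we write $M_{AB}:=1_AM1_B$, and $\|M\|$ is the $L_2$ operator norm. Thus $\|T_{AB}\|$ is the norm of $R_{AB}$ in the degree-weighted $L_2$ space, where $R$ is self-adjoint. The *coupling* of a partition $\mathcal Z$ is
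$$\kappa(\mathcal Z):=\operatorname*{ess\,sup}_x R\big(x,\mathcal X\setminus Z(x)\big),$$
where $Z(x)$ is the cell containing $x$. This is the supremum-norm distance between $R$ and its block diagonal part.

Logarithms are natural unless indicated, and $c,C$ are positive absolute constants. In running times, we assume exact arithmetic and count an eigenvector computation or a convex quadratic program as polynomial.

**Proposition 1 (Tools).**

1. **Schur test:** *If $M$ has a non-negative kernel and $Mv\le au$, $M^*u\le bv$ for positive functions $u,v$, then $\|M\|\le\sqrt{ab}$. Decreasing a non-negative kernel, while keeping it non-negative, does not increase its norm.*
2. **Pinsker's inequality:** *The Shannon entropy $H$ and the total variation distance satisfy*
$$H\Big(\frac{\mu+\mu'}2\Big)\ge\frac{H(\mu)+H(\mu')}2+\frac12\mathrm{TV}(\mu,\mu')^2 .$$
3. **Bernstein's inequality:** *If $Y$ is a sum of independent $[0,1]$-valued variables and $EY\le a$, then $P(|Y-EY|\ge ta)\le2\exp(-a\min(t,t^2)/3)$.*
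4. **Rudelson's inequality** *(Rudelson and Vershynin, 2007, Lemma 3.5): For vectors $v_1,\dots,v_n$ in a Hilbert space, independent random signs $\xi_i$ and $p\ge1$,*
$$\Big(E\big\|\textstyle\sum_i\xi_i\,v_i\otimes v_i\big\|^p\Big)^{1/p}\le C\sqrt{p+\log n}\;\max_i\|v_i\|\;\big\|\sum_iv_i\otimes v_i\big\|^{1/2}.$$
5. **Sensitivity** *(Huang, 2019): If the multilinear polynomial of $f:\{0,1\}^r\to\{0,1\}$ has degree $r$, then at some point at least $\sqrt r$ of the single coordinate flips change $f$.*

## 3 Clustering in the supremum norm

In this section $R$ is any stochastic matrix on a set $V$ of $n$ points. Put
$$L:=\log\big(n\max_{x,y}R(x,y)\big)\in[0,\log n].$$
For a sample with $d_n\ge l/2$ we have $L\le\log(2/l)$, whatever the sample size.

### 3.1 Definition of the algorithm

Given $\varepsilon\ge0$, set $\alpha:=6L+7$ and $\tau:=\alpha\varepsilon$. The algorithm keeps an active set $U$, partitioned into *groups*. Initially $U=V$ and the groups are singletons. While $U\ne\emptyset$, it performs the first step below that applies.

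1. If there are a group $C$ and a point $y\in U\setminus C$ with $R(y,C)>\varepsilon$, merge $C$ with the group of $y$.
2. If a group $C$ satisfies $R(x,U\setminus C)\le\tau$ for all $x\in C$, output $C$ and remove it from $U$.
3. Otherwise choose in every group $C$ a point $x_C$ with $R(x_C,U\setminus C)>\tau$. Define distributions on $V$ by
$$\mu_0^C:=R(x_C,\cdot),\qquad \mu^C_{j+1}:=\frac12\mu^C_j+\frac12\sum_{C'\ne C}\frac{R(x_C,C')}{R(x_C,U\setminus C)}\,\mu_j^{C'} .$$
Merge two different groups $C,C'$ for which, for some $j\ge0$,
$$\mathrm{TV}(\mu^C_j,\mu^{C'}_j)<1-\frac{j+2}{\alpha}.\tag{1}$$

Step 3 runs a random walk on the groups which leaves each group through one chosen exit. It never has to mix inside a group, and this is why the spectral gap plays no role.

Comparing walk distributions is a familiar clustering device (e.g., Czumaj et al., 2015). The principle that slow entropy growth forces such distributions to overlap comes from the theory of harmonic functions (Kaimanovich and Vershik, 1983; Benjamini et al., 2015).

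### 3.2 The algorithm respects all weakly coupled partitions

**Proposition 2 (Effect of one averaging step).** *Let $\mu,\mu_1,\dots,\mu_r$ be distributions on $V$, let $\lambda$ be a probability vector, and put $\mu^+:=\frac12\mu+\frac12\sum_i\lambda_i\mu_i$.*

1. *If $\mu$ and all $\mu_i$ have entropy at least $H_0$, and $\mathrm{TV}(\mu,\mu_i)\ge\gamma\ge0$ for all $i$, then $H(\mu^+)\ge H_0+\gamma^2/2$.*
2. *If $\mu(Z^c)\le e$, and the indices with $\mu_i(Z^c)>e$ have total $\lambda$-weight at most $\eta$, then $\mu^+(Z^c)\le e+\eta/2$.*

*Proof.* By concavity, $H(\mu^+)\ge\sum_i\lambda_iH((\mu+\mu_i)/2)$, and Proposition 1.2 gives the first part. For the second, $\mu^+(Z^c)\le e/2+(e+\eta)/2$. ∎

**Theorem 3 (Decomposition without a spectral gap).** *The algorithm is well defined, uses $O(n^4\log n)$ operations, and outputs an ordered partition $C_1,\dots,C_r$ of $V$ with the following properties.*

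1. *It refines every partition $\mathcal Z$ with $\kappa(\mathcal Z)\le\varepsilon$.*
2. *With $C_{>a}:=\bigcup_{b>a}C_b$, we have $R(x,C_{>a})\le\tau$ for $x\in C_a$, and $R(y,C_a)\le\varepsilon$ for $y\in C_{>a}$.*
3. *If $R$ comes from a symmetric similarity matrix, with symmetric normalization $T$, then $\|T-\sum_aT_{C_aC_a}\|\le2\sqrt\tau$.*

*Proof.* We first show that Step 3 always finds a pair. Every $\mu_0^C$ has entropy at least $\log n-L$. If (1) never holds, Proposition 2.1 shows that $\min_CH(\mu_j^C)$ increases, in total, by at least
$$\frac12\sum_{j\ge0}\Big(1-\frac{j+2}\alpha\Big)_+^2\ge\frac12\int_2^\alpha\Big(1-\frac s\alpha\Big)^2ds=\frac\alpha6\Big(1-\frac2\alpha\Big)^3\ge\frac\alpha6-1>L .$$
This is impossible, as no entropy exceeds $\log n$. Each step lowers the number of active groups by one and costs $O(\alpha n^3)$ operations, which gives the running time.

Now fix $\mathcal Z$ with $\kappa(\mathcal Z)\le\varepsilon$. We show by induction that every group $C$ lies in a single cell $Z(C)$. In Step 1, the inequality $R(y,C)>\varepsilon$ forces $y\in Z(C)$.

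If Step 3 is reached, then $\tau<1$, so $\varepsilon<1/\alpha$. In the sum defining $\mu^C_{j+1}$, the groups outside $Z(C)$ have total weight at most $\varepsilon/R(x_C,U\setminus C)\le1/\alpha$. Proposition 2.2 gives, for all $C$ and $j$,
$$\mu_j^C\big(V\setminus Z(C)\big)\le\varepsilon+\frac j{2\alpha}\le\frac{j+2}{2\alpha}.$$
If $Z(C)\ne Z(C')$, evaluating $\mu_j^C-\mu_j^{C'}$ on $Z(C)$ shows that (1) fails. Hence only groups from the same cell are merged. This proves the first property.

The second holds because $C_a$ is output at a moment when Step 2 applies and Step 1 does not.

For the third, let $\pi$ be the normalized degree vector. Let $N$ consist of the entries $T(x,y)$ for which $y$ lies in a later cell than $x$. Then $N\sqrt\pi\le\tau\sqrt\pi$ and $N^*\sqrt\pi\le\sqrt\pi$, so $\|N\|\le\sqrt\tau$. The off-diagonal part of $T$ is $N+N^*$. ∎

**Corollary 4 (Approximation and exact recovery).**

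1. *Let $\kappa^*$ be the smallest coupling of a partition with at least two cells. A partition into two non-empty sets with coupling at most $2(6L+7)\kappa^*$ can be found in polynomial time.*
2. *Let $\kappa(\mathcal Z)\le\varepsilon$. Suppose that whenever a cell of $\mathcal Z$ is split into two non-empty parts, some point moves from its part to the other one with probability greater than $\tau$. Then the algorithm outputs exactly $\mathcal Z$.*

*Proof.* If $\varepsilon\ge\kappa^*$, then $r\ge2$ and $\{C_1,V\setminus C_1\}$ has coupling at most $\tau$. So it suffices to try $\varepsilon=0$ and the powers of $1/2$ down to the smallest positive entry of $R$.

For the second part, assume that $C_1,\dots,C_{a-1}$ are cells of $\mathcal Z$, and let $Z$ be the cell containing $C_a$. Then $Z\setminus C_a\subseteq C_{>a}$. By Theorem 3.2 and the hypothesis, this set is empty. ∎

The order of $\tau$ in Theorem 3 is optimal. On $\{0,1\}^p$, consider the walk which moves to each neighbor with probability $\varepsilon\le1/p$ and otherwise stays. Every coordinate defines a partition of coupling $\varepsilon$. The first property therefore forces singleton cells, and the first of them is left with probability $p\varepsilon\ge L\varepsilon$.

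## 4 Convergence on random samples

To apply Corollary 4 we must show that sampling creates no weakly coupled split inside a cluster. This concerns all splits of the sample simultaneously. Throughout the section, $\delta:=\sqrt{\log n/(nl)}$ is assumed to be below a small absolute constant.

### 4.1 Comparison of the operators

Fix a measurable set $Y\subseteq\mathcal X$ and let $h_Y:=h\,1_{Y\times Y}$. This kernel defines operators $T_Y$ on $L_2(P)$, $T_n$ on $L_2(P_n)$, and $W:L_2(P_n)\to L_2(P)$. We combine them into
$$G:=\binom{T_Y}{W^*},\qquad G_n:=\binom W{T_n},$$
which map $L_2(P)$ and $L_2(P_n)$, respectively, into the common space $L_2(P)\oplus L_2(P_n)$.

**Proposition 5 ($G_nG_n^*$ and $GG^*$ are close).** *With probability at least $1-2n^{-3}$,*
$$\max_i\Big|\frac{d_n(X_i)}{d(X_i)}-1\Big|\le C\delta\qquad\text{and}\qquad\Delta:=\|G_nG_n^*-GG^*\|\le C\delta .$$
*In particular, $\|WW^*-T_Y^2\|$ and $\|T_n^2-W^*W\|$ are at most $C\delta$.*

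*Proof.* The first bound holds with probability $1-n^{-3}$ by Bernstein's inequality, conditionally on $X_i$. The diagonal term causes a relative bias of at most $1/(nl)$.

Take an independent second sample $X_1',\dots,X_n'$, with empirical distribution $P_n'$ and degree function $d_n'$. Let $r$ be the maximum of $1$ and of the ratios $d_n/d$ and $d_n'/d$ at all $2n$ points. Put $p:=3\log n$, and write $|\cdot|_p$ for the $L_p$ norm of a random variable. Bernstein's inequality gives $P(r>t)\le8n\,e^{-cnlt}\le e^{-2pt}$ for $t\ge3$. Hence $|r|_{2p}\le C$.

With $v_x:=h_Y(\cdot,x)$ we have $G_nG_n^*=\frac1n\sum_iv_{X_i}\otimes v_{X_i}$. The operator $GG^*$ is the expectation of $\frac1n\sum_iv_{X_i'}\otimes v_{X_i'}$ given the first sample. Regard the $v_x$ as elements of $L_2(P)\oplus L_2(P_n)\oplus L_2(P_n')$. This can only increase the norm of the difference of the two sums. It also makes all inner products $\langle v_x,v_y\rangle$ invariant under exchanging $X_i$ and $X_i'$. So Jensen's inequality and symmetrization yield
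$$|\Delta|_p\le2\,\Big|\,\big\|\tfrac1n\textstyle\sum_i\xi_i\,v_{X_i}\otimes v_{X_i}\big\|\,\Big|_p .$$

Since $h(y,x)^2\le k(y,x)/(l\,d(x))$, we have $\|v_{X_i}\|^2\le3r/l$. The Schur test with the function $\sqrt d$ bounds the operators with kernel $h_Y$ from $L_2(P_n)$ to $L_2(P_n)$ and to $L_2(P_n')$ by $r$. Therefore
$$\big\|\tfrac1n\textstyle\sum_iv_{X_i}\otimes v_{X_i}\big\|\le\|W\|^2+2r^2\le1+\Delta+2r^2 .$$
Rudelson's inequality and the Cauchy-Schwarz inequality now give $|\Delta|_p\le C\delta(1+|\Delta|_p)^{1/2}$. As $\Delta$ is bounded, $|\Delta|_p\le C\delta$. Finally, $P(\Delta>e|\Delta|_p)\le e^{-p}=n^{-3}$. ∎

### 4.2 Partitions of the sample extend to the data space

The next statement uses positivity to turn a norm estimate into a set.

**Proposition 6 (Transporting a partition).** *Let $M:L_2(\Omega)\to L_2(\Omega')$ be a bounded operator with non-negative kernel between finite measure spaces, and let $S\subseteq\Omega$ satisfy $\|(M^*M)_{SS^c}\|<b$. Then there is $A\subseteq\Omega'$ with $\|1_AM-M1_S\|\le\sqrt b$.*

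*Proof.* Let $N:=(M^*M)_{SS^c}+(M^*M)_{S^cS}$ and $w:=\sum_{j\ge0}(N/b)^j1$. Then $w\ge1$ and $Nw\le bw$. Put $u:=1_Sw$, $v:=1_{S^c}w$ and $A:=\{Mu\ge Mv\}$. On $S^c$,
$$M^*1_AMv\le M^*Mu=Nw\le bv .$$
The Schur test gives $\|1_AM1_{S^c}\|^2\le b$. In the same way $\|1_{A^c}M1_S\|^2\le b$. These two operators have orthogonal domains and orthogonal ranges, and their difference is $1_AM-M1_S$. ∎

**Theorem 7 (Uniform validity of the criterion).** *On the event of Proposition 5, the following holds for every split $S_1\cup S_2$ of the sample points in $Y$. With $b:=\|(T_n')_{S_1S_2}\|+\delta$, there is a measurable split $Y=A_1\cup A_2$ such that*
$$\|T_{A_1A_2}\|\le Cb^{1/4},\qquad\Big|\,\|T_{A_iA_i}\|-\|(T'_n)_{S_iS_i}\|\,\Big|\le Cb^{1/4}\quad(i=1,2).$$

*Proof.* On this event all operators above have norm $O(1)$. On $Y\times Y$ the kernels of $T_n$ and $T_n'$ differ by a factor $1+O(\delta)$, so their blocks differ by $O(\delta)$ in norm.

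Put $S:=S_1$. Then $1_S$ commutes with $T_n$ up to an error $O(b)$. The same follows for $T_n^2$, and hence for $W^*W$. Proposition 6 yields a set $A\subseteq\mathcal X$ with
$$\|1_AW-W1_S\|=O(b^{1/2}).\tag2$$
For the projection $\Pi:=1_A\oplus1_S$ this gives $\|\Pi G_n-G_n1_S\|=O(b^{1/2})$. So $\Pi$ commutes with $G_nG_n^*$, and hence with $GG^*$, up to $O(b^{1/2})$. Applying Proposition 6 to $G^*=(T_Y\;\;W)$ yields $A'\subseteq\mathcal X$ with
$$\|1_{A'}T_Y-T_Y1_A\|+\|1_{A'}W-W1_S\|=O(b^{1/4}).\tag3$$

For every contraction $F$ we have $\big|\|FT_Y\|^2-\|FW\|^2\big|\le\|T_Y^2-WW^*\|=O(\delta)$. Take $F=1_A-1_{A'}$. By (2) and (3), $\|FW\|=O(b^{1/4})$, so $\|FT_Y\|=O(b^{1/4})$. With (3), this shows $\|1_AT_Y-T_Y1_A\|=O(b^{1/4})$. That is the first claim, for $A_1:=Y\cap A$ and $A_2:=Y\setminus A$.

By these estimates and Proposition 5, consecutive terms of the list
$$\|T_{A_1A_1}\|,\quad\|1_AT_Y\|,\quad\|1_AW\|,\quad\|W1_S\|,\quad\|T_n1_S\|,\quad\|(T_n')_{S_1S_1}\|$$
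differ by $O(b^{1/4})$. The complements are treated in the same way. ∎

### 4.3 Convergence of the partition

Call a set $Y$ *$\theta$-indivisible* if every measurable split $Y=A\cup B$ with $\|T_{AA}\|,\|T_{BB}\|\ge1/2$ has $\|T_{AB}\|\ge\theta$. This says that the norm criterion finds no good partition of $Y$.

**Theorem 8 (Convergence without an eigengap).** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\theta\in(0,1]$ and $\varepsilon>0$. Suppose that $\mathcal X$ is partitioned into $\theta$-indivisible clusters of positive measure, with coupling at most $\varepsilon$, and that*
$$\varepsilon\le\frac{c_1\theta^4}{\log(e/l)},\qquad nl\ge C_1\big(\theta^{-8}+\varepsilon^{-1}\big)\log n .$$
*Run the algorithm on $R_n$ with parameter $4\varepsilon$. With probability at least $1-3n^{-2}$, it outputs one cell for each cluster, consisting exactly of the sample points in that cluster. For fixed $P$ and $k$, this holds almost surely for all large $n$.*

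*Proof.* Every cluster has measure at least $(1-\varepsilon)l\ge l/2$, so there are at most $2/l\le n$ clusters. With probability at least $1-2n^{-2}$, the event of Proposition 5 holds with $Y$ equal to each of them.

Given $X_i$, its total similarity to sample points of other clusters has mean at most $n\varepsilon d(X_i)$. By Bernstein's inequality, with probability at least $1-n^{-2}$ all these totals are at most $2n\varepsilon d(X_i)$, and every cluster contains a sample point. Since $d_n\ge d/2$ on the sample, the true partition has coupling at most $4\varepsilon$ for $R_n$. Moreover $L\le\log(2/l)$, so $\tau=4\varepsilon(6L+7)=O(c_1\theta^4)$.

Suppose that the hypothesis of Corollary 4.2 fails for a split $S_1\cup S_2$ of the sample in a cluster $Y$. The Schur test gives $\|(T_n')_{S_1S_2}\|\le\tau$. Every $x\in S_i$ has $R_n(x,S_i)\ge1-\tau-4\varepsilon\ge1-2\tau$. The Rayleigh quotient of $1_{S_i}\sqrt{d_n}$ therefore shows $\|(T_n')_{S_iS_i}\|\ge1-2\tau$.

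For small $c_1$ and large $C_1$, we have $2\tau\le1/4$, and the error term in Theorem 7 is at most $\theta/4$. We obtain a split of $Y$ with both diagonal norms at least $1/2$ and off-diagonal norm at most $\theta/4$. This contradicts indivisibility, so Corollary 4.2 applies. The last assertion follows from the Borel-Cantelli lemma. ∎

Let us comment on the assumptions. The theorem needs no topology, no smoothness of $k$, no balance between the clusters and no knowledge of their number. The only input is an upper bound $\varepsilon$ on the coupling. As the constants are absolute, the kernel may change with $n$. For fixed $\theta$ and the largest admissible $\varepsilon$, expected degrees $nl$ of order $\log^2n$ suffice.

## 5 Comparison with the spectral limit partition

We now show how large the distance to eigenvector methods can be. Let $\mathbb T$ be the circle of length one, and let $P$ be uniform on $\{1,2\}\times\mathbb T\times\mathbb T$. For $s,t\in(0,1/4]$ define
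$$k\big((a,x,u),(b,y,v)\big):=\begin{cases}1_{|x-y|\le t}&\text{if }a=b,\\ 1_{|x-y|\le t}\,1_{|u-v|\le s/2}&\text{if }a\ne b.\end{cases}$$
The degree is the constant $l=t(1+s)$. The partition by $a$ has coupling $\varepsilon=s/(1+s)\le1/5$. All similarities are $0$ or $1$, so discarding weak edges does not help.

Both clusters are $1/5$-indivisible for every $t$. To see this, split a cluster into $A$ and $B$. Let $\varphi(x)$ be the proportion of $A$ above the arc of length $t$ centered at $x$. The Schur test gives $\|T_{AA}\|\le\max\varphi$ and $\|T_{BB}\|\le\max(1-\varphi)$. If both norms are at least $1/2$, then by continuity $\varphi(x)=1/2$ for some $x$. Above that arc the kernel $h$ equals $1/l$, and $A$ and $B$ each have measure $t/4$. Hence $\|T_{AB}\|\ge t/(4l)\ge1/5$. Theorem 8 thus recovers the clusters for all $\varepsilon\le c/\log(1/t)$.

The spectrum is given by Fourier analysis. Put $\sigma_j:=\sin(2\pi jt)/(2\pi jt)$ for $j\in\mathbb Z$, with $\sigma_0=1$.

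- Functions of $x$ alone give the eigenvalues $\sigma_j$.
- Their products with $(-1)^a$ give the eigenvalues $(1-2\varepsilon)\sigma_j$.
- All other eigenvalues have modulus at most $\varepsilon$.

Since $\sigma_j\ge1-(2\pi jt)^2/6$, the first $\lfloor\sqrt\varepsilon/(2t)\rfloor$ eigenfunctions do not depend on $a$ at all. The second eigenfunction therefore carries no information on the clusters once $\varepsilon\ge16t^2$.

Minimizing the normalized cut is not a remedy either. The set $\{0\le x<1/2\}$ is left with average probability $t$, so it beats the true partition once $\varepsilon>t$.

## 6 Clustering in the $L_2$ norm

If $k$ is continuous and the support of $P$ is connected, every non-trivial partition has coupling at least $1/2$. The $L_2$ norm is more forgiving, since it allows sparse sets of ambiguous points. But then individual rows of $R$ can no longer be trusted, and we need a substitute for them.

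In this section $T$ is the normalized similarity matrix of a set $V$ of $n\ge3$ points, and $\pi$ is the normalized degree vector. We fix $\theta\in(0,1/8]$ and assume that some unknown set $Z$ satisfies
$$\frac14\le\pi(Z)\le\frac34,\qquad\|T_{ZZ^c}\|\le\varepsilon:=\frac{c_2\theta}{(\log n)^{3/2}},\tag4$$
where $c_2$ is a small absolute constant. Put $\gamma:=\theta/(2\log_2n)$ and $\eta:=2(\varepsilon/\gamma)^2=O(c_2^2/\log n)$.

The next statement is a variant of the recursive extraction of expanders (cf. Kannan et al., 2004).

**Proposition 9 (Strong submatrices contain almost pure distributions).** *Let $B$ be symmetric with $0\le B\le T$ entrywise and $\|B\|\ge\theta$. In polynomial time one can find a non-negative unit eigenvector $u$ of a principal submatrix of $B$, with eigenvalue $\lambda\ge\theta/2$, such that the distribution $u^2$ has mass at least $1-\eta$ on $Z$ or on $Z^c$. Moreover, $u^2(S)\ge3/4$ implies $\|T_{SS}\|\ge\theta/4$.*

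*Proof.* Start with $U=V$ and repeat the following. Pass to a connected component of $B_{UU}$ with the same top eigenvalue. Stop if $|U|=1$ or if the two largest eigenvalues satisfy $\lambda_1-\lambda_2\ge\gamma$. Otherwise a second eigenvector $v$ takes both signs, and we may assume that $U':=\{v>0\}$ has at most $|U|/2$ points. On $U'$ we have $Bv_+\ge\lambda_2v_+$. So replacing $U$ by $U'$ lowers the top eigenvalue by at most $\gamma$.

There are at most $\log_2n$ repetitions, so the final top eigenvalue $\lambda$ is at least $\theta/2$. Let $u$ be its non-negative unit eigenvector and $p:=u^2(Z)$. If $|U|=1$, then $p\in\{0,1\}$. Otherwise apply the gap to the vector $1_Zu-pu$, which is orthogonal to $u$:
$$\gamma\,p(1-p)\le\langle1_Zu,(\lambda-B)1_Zu\rangle=\langle1_Zu,B1_{Z^c}u\rangle\le\varepsilon\sqrt{p(1-p)} .$$
Hence $\min(p,1-p)\le2p(1-p)\le\eta$. Finally, $\langle1_Su,B1_Su\rangle\ge\lambda\,(1-2u^2(S^c))$, which gives the last claim. ∎

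We call such a distribution $u^2$ a *probe*. Its *side* is the one of $Z,Z^c$ that carries most of its mass.

**Theorem 10 (The $L_2$ case).** *Under assumption (4), one can find in time $n^{O(\log n)}$ a set $S$ with*
$$\|T_{SS^c}\|\le\theta,\qquad\|T_{SS}\|\ge\theta/4,\qquad\|T_{S^cS^c}\|\ge1/2 .\tag5$$
*Suppose also that neither $Z$ nor $Z^c$ has a split $A\cup B$ with $\|T_{AB}\|\le\theta$ and $\|T_{AA}\|,\|T_{BB}\|\ge\theta/8$. Then $S$ differs from $Z$ or from $Z^c$ by a set of $\pi$-measure at most $4\theta^2$.*

*Proof.* Let $J:=\lfloor8\log n\rfloor+1$ and $e_j:=(1+64j)\eta$. For small $c_2$ we have $e_J<1/4$, and in particular $\eta<1/64$.

For probes $\nu$ and $j\le J$ we construct a procedure $\mathrm{Spread}(\nu,j)$. It either stops the whole computation with a set satisfying (5), or returns a distribution with entropy at least $j/8$ and mass at least $1-e_j$ on the side of $\nu$. No distribution has entropy $J/8$. So calling $\mathrm{Spread}(\nu,J)$ on a probe obtained from $B=T$ produces the required set.

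$\mathrm{Spread}(\nu,0)$ returns $\nu$. To compute $\mathrm{Spread}(\nu,j+1)$, let $\mu:=\mathrm{Spread}(\nu,j)$, and start with the lists $\mathcal I=\{\nu\}$ and $\mathcal O=\emptyset$. Consider the functions $g:V\to[0,1]$ with
$$\pi(g)\le\tfrac34,\qquad\beta(g)\ge\tfrac{31}{32}\ \ (\beta\in\mathcal I),\qquad\omega(g)\le\tfrac1{32}\ \ (\omega\in\mathcal O),\tag6$$
where $\beta(g)$ denotes the mean of $g$ under $\beta$.

*While (6) is feasible.* Take the solution $g$ of least Euclidean norm and put $S:=\{g>7/8\}$. Then $\nu(S)\ge3/4$ and $\pi(S)\le6/7$. If $\|T_{SS^c}\|\le\theta$, stop. In that case (5) holds: Proposition 9 bounds $\|T_{SS}\|$, and the Rayleigh quotient of $1_{S^c}\sqrt\pi$ is at least $1-\sqrt6\,\theta$.

Otherwise apply Proposition 9 to $B=T_{SS^c}+T_{S^cS}$ to get a probe $\nu'$, and compute $\mu_{\nu'}:=\mathrm{Spread}(\nu',j)$. Add $\nu'$ to $\mathcal I$ if $\mathrm{TV}(\mu,\mu_{\nu'})\le1/2$, and to $\mathcal O$ otherwise. Since $e_j<1/4$, all members of $\mathcal I$ have the same side $Y$ as $\nu$.

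The number of rounds is bounded by the perceptron argument. As $B$ is bipartite, $\nu'(S)=1/2$, and so $7/16\le\nu'(g)\le15/16$. Thus $g$ violates the new constraint by at least $1/32$. The next minimizer $g'$ satisfies $\|g'\|^2\ge\|g\|^2+\|g'-g\|^2\ge\|g\|^2+2^{-10}$. Since $\|g\|^2\le n$, there are $O(n)$ rounds. This gives the running time.

*When (6) is infeasible.* The list $\mathcal O$ is not empty, as otherwise $1_Y$ would solve (6). By linear programming, find $\bar\beta\in\operatorname{conv}\mathcal I$ and $\bar\omega=\sum_\omega a_\omega\omega\in\operatorname{conv}\mathcal O$ that maximize the overlap $o:=\sum_x\min(\bar\beta(x),\bar\omega(x))$. By the minimax theorem,
$$o=\min_{g:V\to[0,1]}\ \max_{\beta\in\mathcal I,\,\omega\in\mathcal O}\big(\beta(1-g)+\omega(g)\big).$$
If $o\le1/64$, then for a minimizer $g$ the function $g1_Y$ would solve (6). Hence $o>1/64$.

Put $\varphi:=\min(1,\bar\beta/\bar\omega)$ on the support of $\bar\omega$, and $\lambda_\omega:=a_\omega\,\omega(\varphi)/o$. This is a probability vector. The probes with side $Y^c$ have total $\lambda$-weight at most
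$$\frac{\eta+\bar\omega(\varphi1_{Y^c})}o\le\frac{\eta+\bar\beta(Y^c)}o\le128\,\eta .$$
Return $\frac12\mu+\frac12\sum_\omega\lambda_\omega\mu_\omega$. By Proposition 2, it has entropy at least $(j+1)/8$ and mass at least $1-e_{j+1}$ on $Y$. This completes the construction.

*Recovery.* We have $\varepsilon\le\theta/8$. By (5), one of $S\cap Z$ and $S\cap Z^c$ has diagonal norm at least $\theta/8$, say the first. Then $E_1:=Z\setminus S$ has diagonal norm below $\theta/8$. By (5) again, $Z^c\setminus S$ has diagonal norm at least $\theta/8$, so that of $E_2:=Z^c\cap S$ is below $\theta/8$. For $i=1,2$,
$$\sqrt{\pi(E_i)}=\|1_{E_i}T\sqrt\pi\|\le\|1_{E_i}T\|\le\theta/8+\theta+\varepsilon\le5\theta/4 .$$
Hence $\pi(E_1)+\pi(E_2)\le4\theta^2$. ∎

## 7 The logarithmic loss cannot be removed

The idea that tests with a single dissenter force a Boolean function to depend on few coordinates is due to Austrin et al. (2017). Like Barto and Kozik (2022), we avoid the PCP theorem. The additional difficulty here is to exclude *every* non-trivial partition, however unbalanced.

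Fix a 3-CNF $\Phi$ on $N\ge2$ variables and an integer $m\ge2$. A *term* is a consistent conjunction of literals, and its *width* is their number. Two terms are *disjoint* if no assignment satisfies both. A *formula* is a disjunction of a list of terms whose size, the number of terms plus the number of literals, is at most $4m^6$. The empty formula $\bot$ is false, and the empty term is true.

A *test* is a tuple $(x;y_1,\dots,y_m)$ of formulas with the following property. For every assignment to the variables of the tuple that satisfies all clauses of $\Phi$ contained in these variables, at most one $y_i$ differs in value from $x$. All tests can be listed in time $N^{O(m^7)}$. A map $f$ from formulas to $\{0,1\}$ *passes* the test if $f(y_i)=f(x)$ for some $i$.

**Proposition 11 (Soundness of the tests).** *If a non-constant map $f$ passes all tests, then $\Phi$ is satisfiable.*

*Proof.* The tests $(x;y,\dots,y)$ show that $f$ agrees on logically equivalent formulas. They also show that adding a term which falsifies a clause does not change $f$.

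Choose $x$ of least size with $f(x)\ne f(\bot)$. If $x$ had $m$ or more terms, deleting $m$ of them in turn would give a test, which $f$ would fail by minimality. The same applies to deleting $m$ literals of one term in turn. So $x=y\vee t$, where $t$ has width less than $m$, the size of $y$ is at most $m^2$, and $f(y)\ne f(x)$.

For pairwise disjoint terms $t_1,\dots,t_r$ and $I\subseteq\{1,\dots,r\}$, put
$$y_I:=y\vee\bigvee_{i\in I}t_i,\qquad D(t_1,\dots,t_r):=\sum_I(-1)^{r-|I|}f(y_I).$$
Let $r\le m^2$ be maximal such that $D(t_1,\dots,t_r)\ne0$ for some pairwise disjoint terms of width at most $3m^2r$, and fix such terms. All formulas used here and below respect the size bound. Since $D(t)\ne0$, we have $r\ge1$.

By disjointness, toggling $m$ different indices of $I$ in turn gives a test. So at each point fewer than $m$ coordinate flips change the function $I\mapsto f(y_I)$. This function has degree $r$, and Proposition 1.5 gives $r\le(m-1)^2$.

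For extensions $\sigma$ of $t_r$ with width at most $3m^2(r+1)$, let $\nu(\sigma):=D(t_1,\dots,t_{r-1},\sigma)$. If the width is strictly below this bound and $z$ is a variable not in $\sigma$, then
$$\nu(\sigma)=\nu(\sigma z)+\nu(\sigma\bar z)+D(t_1,\dots,t_{r-1},\sigma z,\sigma\bar z).$$
The last summand vanishes by the maximality of $r$. So $\nu$ is additive. Call $\sigma$ *live* if $\nu(\sigma)\ne0$. The term $t_r$ is live, and no live term falsifies a clause.

Let $\sigma$ be live with width at most $3m^2(r+1)-3$. For each set $J$ of at most three variables, additivity shows that some assignment to $J$ extends $\sigma$ to a live term. Suppose that this assignment is unique for every $J$. By additivity it then restricts to the live assignment of each single variable in $J$. These values define a global assignment that falsifies no clause.

Consequently, if $\Phi$ is unsatisfiable, every such $\sigma$ has two disjoint live extensions by at most three literals. Branching $m^2$ times from $t_r$ gives $2^{m^2}$ pairwise disjoint live terms. For each of them, $f(y_I\vee\sigma)\ne f(y_I)$ for some $I\subseteq\{1,\dots,r-1\}$. As $2^{m^2}\ge m2^{r-1}$, there are $m$ of these terms $\sigma_1,\dots,\sigma_m$ with the same $I$. Then $f$ fails the test $(y_I;y_I\vee\sigma_1,\dots,y_I\vee\sigma_m)$, a contradiction. ∎

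**Theorem 12 (Hardness).** *For every fixed $\varepsilon>0$, the following tasks on symmetric similarity matrices are NP-hard.*

1. *Distinguish $\kappa^*\le\varepsilon$ from $\kappa^*\ge1/2$.*
2. *Distinguish the existence of a set $Z$ with $1/4\le\pi(Z)\le3/4$ and $\|T_{ZZ^c}\|\le\varepsilon$ from the case that $\|T_{SS^c}\|\ge1/3$ for all $S\ne\emptyset,V$.*

*Unless 3-SAT can be solved in quasi-polynomial time, no quasi-polynomial algorithm solves the first task for $\varepsilon=(\log n)^{-1/8}$, or the second for $\varepsilon=(\log n)^{-1/16}$.*

*Proof.* For the first task, create a vertex for each formula and each test. Join the test $(x;y_1,\dots,y_m)$ to $x$ with weight $m$ and to each $y_i$ with weight $1$, adding parallel weights. Give the formula vertices loops so heavy that the walk leaves them with probability at most $1/(2m)$.

If $\Phi$ has a satisfying assignment, color each formula by its value under this assignment, and each test like its first entry. Both colors occur, and the coupling is at most $1/(2m)$.

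Now let $\Phi$ be unsatisfiable, and take any coloring that uses both colors. If it is not constant on formulas, it fails some test, whose vertex then sends half of its weight to each color. Otherwise some test vertex differs from all its neighbors. In both cases the coupling is at least $1/2$.

For the second task we use an unweighted graph. Represent each formula by a sufficiently long cycle. Join each test vertex to $m$ vertices on the cycle of $x$, and to one vertex on the cycle of each $y_i$, using no cycle vertex twice. Lengthen the cycles of $\bot$ and of the empty term until each carries at least a quarter of the total degree. The entries of $T$ are at least $1/3$ on cycle edges, and equal to $1/\sqrt{6m}$ on all other edges.

If $\Phi$ is satisfiable, the coloring above is balanced and cuts only a matching of test edges. Its off-diagonal norm is at most $1/\sqrt{6m}$. If $\Phi$ is unsatisfiable, a non-trivial partition either cuts a cycle or, by the previous argument, cuts at least $m$ edges at one test vertex. Its off-diagonal norm is then at least $\min(1/3,1/\sqrt6)=1/3$.

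Both reductions take time $N^{O(m^7)}$. A constant $m$ gives NP-hardness. For $m=\lceil\log^2N\rceil$ they are quasi-polynomial, and $\log n\le m^8$ for large $N$. ∎

## 8 Discussion

The block norms that were introduced to interpret spectral clustering define a clustering principle of their own. Weakly coupled partitions of a sample always correspond to weakly coupled partitions of the data space. Indivisible clusters can be recovered when their coupling is below an inverse power of a logarithm, however slowly the walk mixes inside them. Above another such power, even detecting a good partition is intractable, under the assumption of Theorem 12.

Several questions remain. The critical exponent of $1/\log n$ lies between $1/8$ and $1$ in the supremum norm, and between $1/16$ and $3/2$ in $L_2$. We do not know its value in either case.

The $L_2$ result is also weaker than the result in the supremum norm. Its running time is not polynomial, it guarantees only $\theta/4$ for one diagonal block, and its recovery hypothesis concerns the finite graph. To derive that hypothesis from a condition on $P$, one would need a version of Theorem 7 without the fourth root.
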